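# Early Exit of a Learning Based Algorithm for Budget Pacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajiaghayi and Springer analyze a pacing rule that multiplies the current bid by the ratio of desired to observed spend. For cost functions $\min\{Cb^k,M\}$ the rule is unstable when $k>2$, and the guard rail $M$ is meant to keep the advertiser in the campaign. We ask when the money runs out. For every $k>2$ we show that the bids are chaotic, and yet for almost every budget and initial bid the advertiser exits at a deterministic fraction of the campaign, strictly less than one. We compute this fraction from the invariant density of the number system with negative base $1-k$. The transition at $k=2$ is discontinuous. If $\rho_0$ is the budget per period, the share of the campaign that is lost jumps from $0$ to $\exp(-2\rho_0/(M-\rho_0))$. We also bound the exit time for general cost functions and for steep cost functions that change in every period.

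## 1 Introduction

A demand-side platform that paces a budget must above all make it last, since an advertiser who leaves early misses every later impression. Hajiaghayi and Springer [1] study a simple rule for this task and report that variants of it run at two companies. After each period, the rule multiplies the bid by the amount it would like to spend per remaining period, divided by the amount it has just spent. For a cost function $Cb^k$, they find that the bid converges when $0<k<2$. For larger $k$ they cap the spend per period at $M$ and describe period doubling. From simulations, they conclude that the advertiser still stays for the whole campaign.

The unstable range is the ordinary one in second-price markets. Suppose a period has $n$ auctions, each against $j$ rivals with independent uniform bids in $[0,1]$. The expected cost of bidding $b$ is
$$\frac{nj}{j+1}\min\{b,1\}^{j+1}.$$
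This is a capped monomial of degree $k=j+1$, so two rivals are enough for instability.

We therefore ask: **when the bid never settles, how long does the budget last?** One might expect bounded oscillations to average out, especially since the rule keeps recomputing its target. They do not.

### 1.1 Main Ideas

The rule matches the *geometric* mean of its spending to the target, while the advertiser pays the *arithmetic* mean. The resulting overspend lowers the target, which widens the gap to the guard rail and enlarges the oscillation. This loop exhausts the budget before the campaign ends. Our results make this exact:

- With the target held fixed, the lengths of the rule's stays at the guard rail are the digits of an expansion in base $1-k$ (Section 3.3).
- With the target moving, the spend curve and the exit time have explicit deterministic limits for every $k>2$ (Theorem 3.4).
- The lost share of the campaign jumps at $k=2$ (Corollary 3.7), to the largest value that the elasticity and the rail allow (Theorem 4.2).
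- If costs are steep but otherwise change arbitrarily, a budget $B$ lasts only $\Theta(B/M)$ periods (Theorem 4.1).

Section 2 gives the model and earlier work. Section 3 treats capped monomials and Section 4 treats other cost functions. Section 5 evaluates the formulas in examples. The longer proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Problem Statement

There are $T$ periods $t=0,\dots,T-1$ and a budget $R_0=B=\rho_0T$. The cost function $f$ is positive and at most $M$, where $0<\rho_0<M$. Starting from a bid $b_0>0$, Algorithm 1 of [1] sets
$$c_t=f(b_t),\qquad R_{t+1}=R_t-c_t,\qquad \rho_t=\frac{R_t}{T-t},\qquad b_{t+1}=\frac{\rho_{t+1}}{c_t}\,b_t. \tag{1}$$
The indexing in [1] corresponds to $T+1$ periods, which does not affect our limits.

The **exit time** $\tau$ is the first $t$ with $R_t\le0$, or $T$ if there is none. After an exit we put $R_t=0$. The **lost fraction** is $1-\tau/T$.

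Limits are taken as $T\to\infty$ with $f$, $\rho_0$ and $b_0$ fixed. Constants in $O(\cdot)$ do not depend on $t$ or $T$. "Almost every" refers to Lebesgue measure. Throughout, $\beta=k-1$ and $x^+=\max\{x,0\}$.

### 2.2 Related Work

The closest work is [1], whose update resembles the feedback rule of Lee et al. [2]. Theorem 3.7 of [1] describes an oscillation between two bids past $k=2$. We find that typical orbits alternate between two *intervals* there and are already chaotic. We know of no earlier determination of the exit time in this range.

Paes Leme et al. [3] and Anagnostides et al. [4] exhibit quasiperiodic and chaotic autobidding under return-on-spend constraints. The chaos results of [4] have no budget, and so no feedback from a falling target. Afiouni and Kroer [5] give conditions under which pacing dynamics converge. Dual-based pacing with small steps is known to last until near the end of the campaign [6, 7]. Our results show what is lost by taking the full ratio step.

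We use the negative-base transformation of Ito and Sadahiro [8], studied further by Liao and Steiner [9], and a theorem of Lasota and Yorke [10]. That skew tent maps can pass directly to chaos, and their renormalization, are classical [11].

Theorem 3.4 is an averaging theorem. Those of Kifer [12] and De Simoi and Liverani [13] assume smooth fast dynamics. That of Korepanov, Kosloff and Melbourne [14] assumes no feedback from the slow variable. Our system has a turning point and feedback, and it becomes singular at the exit, so we argue directly. We borrow the growth lemma technique from billiards [15]. Periodic turning points are a known obstruction to stability [16], and we verify a harmonic-mean condition of the kind used by Eslami and Góra [17].

## 3 Exit Time

### 3.1 Pacing Algorithm

For $t<\tau$ put
$$m_t=\log(M/\rho_t),\qquad y_t=\log(c_t/\rho_t),\qquad \delta_t=m_{t+1}-m_t .$$
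Thus $m_t$ is the headroom between the target and the rail. From (1),
$$\delta_t=-\log\Big(1-\frac{e^{y_t}-1}{T-t-1}\Big),\qquad y_t+\delta_t=\log\frac{b_t}{b_{t+1}}. \tag{2}$$
In particular $\delta_t$ has the sign of $y_t$, and $\delta_t\ge-1/(T-t-1)$.

Given $\eta\in(0,1)$ and $m_*>m_0$, let $\sigma$ be the first $t$ with $t\ge(1-\eta)T$ or $m_t\notin[m_0/2,m_*]$. For large $T$ we have $\sigma<\tau$, and $\delta_t=O(1/T)$ for $t<\sigma$.

Suppose $\Phi>1$ is smooth on $(0,\infty)$ and $\Psi(m)=\int_m^\infty du/(\Phi(u)-1)$ is finite. By (2) and Taylor's formula, $Q_t=\Psi(m_t)-\log(1-t/T)$ satisfies
$$Q_{t+1}-Q_t=\frac{\Phi(m_t)-e^{y_t}}{(\Phi(m_t)-1)(T-t)}+O(T^{-2})\qquad(t<\sigma). \tag{3}$$

In the rest of Section 3, $f(b)=\min\{Cb^k,M\}$. Put $w_t=\frac1k\log\big(M/(Cb_t^k)\big)$. A period is **capped** if $w_t\le0$ and **free** otherwise. Then
$$y_t=m_t-kw_t^+,\qquad w_{t+1}=m_{t+1}+\min\{w_t,-\beta w_t\}. \tag{4}$$
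If periods $t$ and $t+1$ are both free, this gives
$$y_{t+1}=-\beta(y_t+\delta_t). \tag{5}$$

| Parameter range | Limit of the lost fraction |
|---|---|
| $0<k<2$ | $0$ |
| $k=2$, rail not reached | $\lvert c_0-\rho_0\rvert/(c_0+\rho_0)$ |
| $k\downarrow2$ | $\exp(-2\rho_0/(M-\rho_0))$ |
| $k>2$ | $\exp(-\Psi_k(m_0))$, with $\Psi_k$ as in Section 3.3 |

*Table 1: Summary for capped monomials. The last two rows hold for almost every $(\rho_0,b_0)$.*

### 3.2 Subquadratic and Quadratic Cost Functions

We begin with two simple cases. The first confirms that the stable range of [1] is safe, and is proved in Appendix A.1.

**Theorem 3.1.** *If $0<k<2$, then $\tau\ge T-O(1)$ for every $\rho_0$ and $b_0$.*

At $k=2$ the rule becomes a linear recurrence.

**Theorem 3.2.** *If $k=2$ and $M>(c_0+\rho_0)^2/c_0$, then $1-\tau/T\to|c_0-\rho_0|/(c_0+\rho_0)$.*

*Proof.* If $c_0=\rho_0$ the bid is constant, so assume otherwise. Ignore the rail at first. Then (1) gives $R_t=C(T-t)b_{t-1}b_t$, so the exit occurs when the formula for $b_t$ first turns nonpositive. The identity $R_t-R_{t+1}=Cb_t^2$ becomes
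$$(T-t-1)(b_{t+1}-b_t)=-(T-t)(b_t-b_{t-1}).$$
Hence $b_{t+1}-b_t=(-1)^t(b_1-b_0)(T-1)/(T-t-1)$. Summing this alternating series gives, uniformly for $t\le(1-\eta)T$,
$$b_t=\frac{b_0+b_1}2-(-1)^t\,\frac{b_1-b_0}2\cdot\frac T{T-t}+O(1/T).$$
Since $b_1\to b_0\rho_0/c_0$, the limit follows. Before the exit all bids are at most $b_0+b_1+o(1)$, so the hypothesis keeps the rail inactive. ∎

### 3.3 General Cost Function

Now let $k>2$, so that $\beta>1$. While $m_t>0$, the variable $x_t=w_t/m_t$ obeys
$$x_{t+1}=1+\frac{m_t}{m_{t+1}}\min\{x_t,-\beta x_t\},\qquad y_t=m_t(1-kx_t^+). \tag{6}$$
With the target held fixed, this is the skew tent map
$$G(x)=1+\min\{x,-\beta x\},$$
which does not depend on the target.

A point $x\in(0,1]$ moves to $1-\beta x$ and then climbs by unit steps. After $\lfloor\beta x\rfloor$ capped periods it returns to $(0,1]$ at
$$S(x)=1-\beta x+\lfloor\beta x\rfloor .$$
This is the $(-\beta)$-transformation, and the run lengths $\lfloor\beta S^n(x)\rfloor$ are its digits. We use two published facts.

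1. The map $S$ has a unique absolutely continuous invariant probability $\nu$, which is therefore ergodic. Its density is proportional to
$$h(x)=\sum_{n\ge0}(-\beta)^{-n}\,\mathbf 1[x\le S^n(1)]$$
([8]; see [9] for this normalization of $S$).
2. For a piecewise $C^2$ interval map with $\inf|S'|>1$, the Cesàro averages of the push-forwards of Lebesgue measure converge in $L^1$ to an invariant density [10, Theorem 1].

**Lemma 3.3.** *There is an absolutely continuous $G$-invariant probability $\mu$ on $[1-\beta,1]$ to which the empirical measures of almost every $G$-orbit converge weakly. On $(0,1]$ its density is $h(x)/\big(k\int_0^1uh(u)\,du\big)$.*

*Proof.* Fix a bounded Borel function $\phi$. The set $E$ where its $S$-averages fail to converge to $\int\phi\,d\nu$ satisfies $S^{-1}E=E$ and $\nu(E)=0$. Every push-forward of Lebesgue measure gives $E$ mass $|E|$, so the two facts imply $|E|=0$.

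Apply this to the return time $1+\lfloor\beta x\rfloor=\beta x+S(x)$, whose mean is $k\int x\,d\nu$. Apply it also to $\phi(x)=\sum_{i=0}^{\lfloor\beta x\rfloor}\varphi(G^ix)$, for $\varphi$ in a countable dense set of continuous functions. The ratio of the two means defines $\int\varphi\,d\mu$. Finally, every real orbit enters $(0,1]$, and preimages of null sets under $G$ are null. ∎

The mean ratio of spend to target at headroom $m$ is thus
$$\Phi_k(m)=\int e^{m(1-kx^+)}\,d\mu(x)=e^m\left(1-\frac{\int_0^1(1-e^{-kmx})\,h(x)\,dx}{k\int_0^1x\,h(x)\,dx}\right). \tag{7}$$

The variable $Z=1-kx^+=G(x)-x$ has $\mu$-mean zero. Also $\mu(x<0)>0$. Otherwise $\mu$ would be invariant under $x\mapsto1-\beta x$, and so would be an atom. Therefore
$$\Phi_k(m)-1=\int(e^{mZ}-1-mZ)\,d\mu\ \ge\ \mu(x<0)\,(e^m-1-m).$$
It follows that
$$\Psi_k(m)=\int_m^\infty\frac{du}{\Phi_k(u)-1}$$
is finite for $m>0$ and decreases strictly to $0$.

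### 3.4 Exit Time Formula

We can now state the main result.

**Theorem 3.4.** *Let $k>2$ and*
$$\theta=1-\exp\big(-\Psi_k(m_0)\big)<1 .$$
*Put $r(\xi)=0$ for $\xi\ge\theta$, and for $0\le\xi<\theta$ put*
$$r(\xi)=M(1-\xi)\exp\Big(-\Psi_k^{-1}\big(\Psi_k(m_0)+\log(1-\xi)\big)\Big).$$

*(a) For every $\rho_0$ and almost every $b_0$, we have $\max_t|R_t/T-r(t/T)|\to0$.*

*(b) For almost every $(\rho_0,b_0)$, we have $\tau/T\to\theta$.*

Some initial bids must be excluded, since the bid with $Cb_0^k=\rho_0$ paces perfectly.

The proof bounds the measure of the initial data that produce a given pattern of capped periods, and then sums over unrepresentative patterns. Restrict the initial data to a compact set, and choose $A\ge2$ so that $x_0\in I=[-\beta A,A]$ on this set. By (6), if $x_t\in I$ and $0<m_t/m_{t+1}\le1+1/(\beta A)$, then
$$x_{t+1}\in I,\qquad |x_{t+1}-G(x_t)|\le\beta A\,|\delta_t|/m_{t+1}. \tag{8}$$
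For large $T$, the condition on the ratio holds as long as $t\le(1-\eta)T$ and the headroom stays above a positive constant.

The **itinerary** of a sequence $(x_t)$ is the word $s_t=\mathbf 1[x_t>0]$. The **weight** of a word is $\omega(s)=\beta^{-\sum_ts_t}$. Given $\epsilon$ and $L$, cut the sequence into consecutive blocks of length $L$. A block is **bad** if its empirical measure is at Wasserstein-1 distance more than $\epsilon$ from $\mu$, and **good** otherwise.

**Lemma 3.5.** *For each $\epsilon>0$ there are $L$ and $\gamma>0$ with the following property. Fix $n_0$. Consider the sequences in $I$ whose length is a multiple of $L$ and at most $T$, which satisfy $|x_{t+1}-G(x_t)|\le\gamma$ with at most $n_0$ exceptions, and which have at least $\epsilon T/L$ bad blocks. For large $T$, the set of their itineraries has total weight at most $2^{-T/L}$.*

We state part of the next lemma more generally, for use in Section 4. Call costs $f_t=\min\{g_t,M\}$ **$k$-steep** if each $g_t$ is positive and $C^1$, and there are constants $k'$ and $K_0$ with
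$$k\le \frac{b\,g_t'(b)}{g_t(b)}\le k',\qquad |\log g_t(1)|\le K_0 .$$
Here $s_t=0$ means $g_t(b_t)\ge M$. The capped monomial is $k$-steep.

**Lemma 3.6.** *Let $k>2$ and let $s$ be a word of length $t$. The following bounds hold on compact sets of initial data, uniformly in $s$.*

*(a) For the capped monomial and fixed $\rho_0$, the bids $b_0$ with $\sigma\ge t$ and itinerary $s$ have measure $O(\omega(s))$.*

*(b) For $k$-steep costs, the pairs $(\rho_0,b_0)$ with $\tau>t$ and itinerary $s$ have area $O(\omega(s)\,T\log T)$.*

The two lemmas are proved in Appendices A.2 and A.3.

*Proof of Theorem 3.4(a).* Take $\eta=\frac12e^{-\Psi_k(m_0)}$, and fix $m_*$ and $\epsilon$. By (8), before $\sigma$ the sequence $x_t$ stays in $I$ and follows $G$ with errors $O(1/T)$. By Lemmas 3.5 and 3.6(a), the bids $b_0$ with at least $\epsilon T/L$ bad blocks before $\sigma$ have measure $O(2^{-T/L})$. By Borel–Cantelli, almost every $b_0$ has fewer bad blocks than this for all large $T$.

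Apply (3) with $\Phi=\Phi_k$. Within a block, $m_t$ and $t/T$ change by $O(L/T)$. The function $e^{m(1-kx^+)}$ is Lipschitz in $x$, uniformly for $0<m\le m_*$. So by (6) and (7), a good block changes $Q$ by $O(\epsilon L/T+L^2/T^2)$. A bad or incomplete block changes it by $O(L/T)$. These constants do not depend on $\epsilon$ or $L$, so
$$\max_{t\le\sigma}|Q_t-Q_0|=O(\epsilon+L/T).$$
Let $\epsilon\to0$ along a sequence. For almost every $b_0$, uniformly in $t\le\sigma$,
$$\Psi_k(m_t)=\Psi_k(m_0)+\log(1-t/T)+o(1). \tag{9}$$

For large $T$, (9) excludes $m_\sigma<m_0/2$. It also excludes $\sigma\ge(1-\eta)T$, because $\Psi_k>0$. Hence $m_\sigma\to m_*$.

Since $R_t/T=M(1-t/T)e^{-m_t}$, (9) gives $R_t/T=r(t/T)+o(1)$ up to time $\sigma$. Both $R_t/T$ and $r(t/T)$ are nonincreasing, so after $\sigma$ both lie in $[0,Me^{-m_*}+o(1)]$. Let $m_*\to\infty$ along the integers. ∎

*Proof of Theorem 3.4(b).* By Fubini, (a) holds for almost every pair, and it gives $\liminf\tau/T\ge\theta$. We must show that the last $o(T)$ of the budget cannot be stretched over a linear number of periods.

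Fix rational $\xi\in(0,1)$ and $\epsilon>0$, take $L$ and $\gamma$ from Lemma 3.5, and put $t_1=L\lfloor\xi T/L\rfloor$. Consider a run satisfying
$$\tau>t_1,\qquad m_t\ge m_0/2\ \text{ for all }t\le t_1. \tag{10}$$
By (8) it stays in $I$. We claim that only $O(1)$ steps before $t_1$ have $|x_{t+1}-G(x_t)|>\gamma$.

We have $-O(1/T)\le\delta_t\le\log(R_t/R_{t+1})$. So by (8), such a step has $c_t\ge\gamma'R_t$ for a constant $\gamma'>0$. It therefore has $R_t\le M/\gamma'$ and shrinks the budget by a constant factor. Hence only $O(1)$ such steps have $R_t\ge M$.

Suppose such a step has $R_t<M$ and $t+3\le t_1$. Periods $t$, $t+1$ and $t+2$ are free, since a capped period would cause an exit. Also $y_t\ge\log(\gamma'(1-\xi)T)$. By (5) and the sign of $\delta$, for large $T$,
$$y_{t+1}\le-\beta y_t,\qquad y_{t+2}\ge\beta^2y_t>\log T .$$
Then $c_{t+2}>R_{t+2}$, contradicting (10). This proves the claim.

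Now apply Lemmas 3.5 and 3.6(b) and Borel–Cantelli. For almost every pair, all rational $\xi$ and $\epsilon$, and all large $T$, a run satisfying (10) has fewer than $\epsilon T/L$ bad blocks before $t_1$.

Let $2p=\int\min\{1,(-x)^+\}\,d\mu>0$. The integrand is 1-Lipschitz, so for $\epsilon\le p$ each good block has at least $pL$ capped periods.

Suppose that $\tau>\xi T$ for infinitely many $T$, with $\xi>\theta$. Part (a) and the bound $r(u)\le\rho_0(1-u)$ give (10) for these $T$, once they are large. Choose $\epsilon<\min\{p,\xi-\theta\}$. The spend between $\theta T$ and $t_1$ is then at least $pM(\xi-\theta-\epsilon-o(1))T$. But by (a), only $o(T)$ remains at time $\theta T$. This contradiction gives $\limsup\tau/T\le\theta$. ∎

### 3.5 Loss of Stability

Write $\ell_k=e^{-\Psi_k(m_0)}$ for the limiting lost fraction. Just above the threshold the instability is arbitrarily weak, but the loss does not become small.

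**Corollary 3.7.** *For $2<k<(3+\sqrt5)/2$, put $\alpha=1-k(k-2)^2>0$. Then*
$$\ell_k\ge\exp\Big(-\frac2{\alpha(e^{\alpha m_0}-1)}\Big).$$
*Moreover,*
$$\lim_{k\downarrow2}\ell_k=\exp\Big(-\frac{2\rho_0}{M-\rho_0}\Big).$$

*Proof.* In this range $\beta(\beta-1)<1$. So the intervals $P_0=[1-\beta,(\beta-1)^2]$ and $P_1=[2-\beta,1]$ are disjoint, and $G$ maps each into the other. They have positive length, so Lemma 3.3 gives $\mu(P_0)=\mu(P_1)=\frac12$.

On $P_0$ we have $Z\ge\alpha$, and $Z$ has mean zero overall. Jensen's inequality on each interval gives $\Phi_k(m)\ge\cosh\alpha m$. The first claim follows from
$$\int_{m_0}^\infty\frac{dm}{\cosh\alpha m-1}=\frac2{\alpha(e^{\alpha m_0}-1)} .$$

In the other direction, $Z\in[-\beta,1]$, so convexity gives
$$\Phi_k(m)\le\bar\Phi_k(m):=\frac{\beta e^m+e^{-\beta m}}k. \tag{11}$$
As $k\downarrow2$ we have $\alpha\to1$ and $\bar\Phi_k\to\cosh$. Fatou's lemma and the first claim give $\Psi_k(m_0)\to2/(e^{m_0}-1)$. Finally, $e^{m_0}=M/\rho_0$. ∎

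## 4 Real-World Cost Functions

Real costs are neither monomial nor constant in time. We give one bound in each direction.

### 4.1 Changing Markets

Steep costs include capped polynomials with positive coefficients and all exponents above $2$. Their coefficients may change arbitrarily from period to period within fixed positive bounds, provided the sequence of cost functions does not depend on the initial data.

**Theorem 4.1.** *Let the costs be $k$-steep with $k>2$. For almost every $(\rho_0,b_0)$,*
$$\frac BM\le\tau\le(\Gamma_k+o(1))\frac BM,\qquad\text{where}\quad \Gamma_k=\inf_{0<z<1-1/\beta}\frac{\log z}{\log(z+1/\beta)} .$$
*Here $\Gamma_3<4.5$, and $\Gamma_k\to1$ as $k\to\infty$.*

*Proof.* The lower bound holds because $c_t\le M$.

Fix rational $\Gamma>\Gamma_k$ and $\bar\rho>0$, and choose $z\in(0,1)$ with $(z+1/\beta)^\Gamma<z$. Put $n=\bar\rho T/M$ and $t=\lceil\Gamma n\rceil$. If $\rho_0\le\bar\rho$ and $\tau>t$, then at most $n$ of the first $t$ periods are capped. The words of length $t$ with at most $n$ zeros have total weight at most $z^{-n}(z+1/\beta)^t$, which is exponentially small in $T$.

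By Lemma 3.6(b) and Borel–Cantelli, $\limsup\tau/T\le\Gamma\bar\rho/M$ for almost every pair with $\rho_0\le\bar\rho$. Let $\Gamma\downarrow\Gamma_k$ and $\bar\rho\downarrow\rho_0$. The last two claims follow by taking $z=1/8$ and $z=1/\beta$ respectively. ∎

So with a loose rail, the budget lasts only a constant factor longer than it would with no pacing at all.

### 4.2 What a Guard Rail Guarantees

**Theorem 4.2.** *Let $k\ge2$. Let $f$ be positive and nondecreasing, with $f(b)/b^k$ nonincreasing, $f(0+)=0$ and $\sup f=M$. For every $\rho_0$ and $b_0$,*
$$\limsup\,(1-\tau/T)\le\exp\Big(-\int_{m_0}^\infty\frac{dm}{\bar\Phi_k(m)-1}\Big).$$

The proof is in Appendix A.4. By (11) and Corollary 3.7, this bound and $\ell_k$ have the same limit as $k\downarrow2$. The capped monomial thus passes directly from no loss to the worst loss in its class.

A tight rail does help. Since $\bar\Phi_k(m)-1\sim\beta m^2/2$ at $0$, the bound is $\exp(-(2+o(1))/(\beta m_0))$ as $m_0\to0$.

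Changing the update removes the loss. The rule $b_{t+1}=b_t\exp(1-c_t/\rho_0)$ satisfies $\sum_{i<t}c_i=\rho_0(t-\log(b_t/b_0))$. It therefore paces within $O(1)$ whenever the bids stay in a compact subset of $(0,\infty)$, chaotic or not. This is the standard telescoping argument for dual methods [6].

## 5 Numerical Examples

The figures here are evaluations of our formulas, not simulations.

**The parameters of [1].** The experiments there have $\rho_0=50$ and $M=100$. The limiting lost fraction is $0$ for $k<2$, and it tends to $e^{-2}\approx13.5\%$ as $k\downarrow2$. At their value $k=2.3$, Corollary 3.7 gives a loss of more than $3\%$. These are limits in $T$, so they do not determine the outcome of a single run with $T=1000$.

**Second-price auctions.** Against $j\ge2$ uniform rivals, $\beta=j$ is an integer. Then $S(1)=1$ and $h$ is constant, so
$$\Phi_k(m)=\Big(1-\frac2k\Big)e^m+\frac{2\,(e^m-e^{-(k-1)m})}{k^2m}.$$
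Take two rivals and a budget equal to half the cost of winning every auction. Numerical quadrature gives $\Psi_3(\log2)\approx2.3$, so about a tenth of the campaign is lost.

## 6 Conclusion

Past $k=2$ the bids of the ratio rule are unpredictable, but the time at which it runs out of money is not. That time is given by an explicit integral, and it falls short of the horizon for every fixed guard rail $M>\rho_0$.

We have not obtained a rate of convergence or treated $k=2$ with an active rail. The spend curve is determined for every budget, but we prove literal exhaustion at time $(\theta+o(1))T$ only for almost every budget.

## A Omitted Proofs

### A.1 Proof of Theorem 3.1

Put $\hat y_t=m_t-kw_t$, so that $y_t=\min\{\hat y_t,m_t\}$. By (4),
$$\hat y_{t+1}=\hat y_t-ky_t+(1-k)\delta_t .$$
The map $F(y)=y-k\min\{y,m_0\}$ multiplies $|y|$ by $|1-k|$ when $y\le m_0$. Otherwise it reduces $|y|$ by at least $\min\{k,2-k\}m_0$. So all its orbits tend to $0$.

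Choose $q\in(|1-k|,1)$ and $\epsilon=\min\{1,(1-q)m_0/4\}$, and take $t_0$ with $|F^{t_0}(\hat y_0)|<\epsilon$. For large $T$ we have $|\hat y_{t_0}|<\epsilon$ and $m_{t_0}>3m_0/4$.

Suppose $|\hat y_t|\le\epsilon$, $m_t\ge m_0/2$ and $T-t\ge n_0$, where $n_0$ is a large constant. Then period $t$ is free and causes no exit, and (2) gives $|\delta_t|=O(|y_t|/n_0)$. So $|\hat y_{t+1}|\le q|\hat y_t|$ and $|\delta_t|\le|\hat y_t|$. The total change in $m$ after $t_0$ is therefore at most $\epsilon/(1-q)\le m_0/4$. By induction the conditions persist until $t=T-n_0$. ∎

### A.2 Proof of Lemma 3.5

Put $H=\lceil2\beta A\rceil+2$. If a sequence in $I$ follows $G$ with errors at most $\frac12$, each nonpositive term is followed by a rise of at least $\frac12$. So any $H$ consecutive terms include a positive one.

**Step 1: a periodic turning point.** Let $G_{a,q}(x)=1+\min\{ax,-qx\}$ with $a\ge1$ and $q>1$. Suppose $0$ has least period $n$. We claim that
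$$D:=\prod_{i=1}^{n-1}\big|G_{a,q}'(G_{a,q}^i0)\big|>\frac1a+\frac1q .$$

We use induction on $n$. The orbit begins $0,\,1,\,1-q$, so $n\ge3$ and $D\ge aq$. We are done unless $a^2q^2\le a+q$.

In that case $aq^2\le a+q$. This gives $a(q-1)<1$ and $q(q-1)(aq-1)\le a(q-1)<1$. Hence $G_{a,q}>0$ on $J=[1-q,(q-1)(aq-1)]$.

The substitution $x=-(q-1)u$ turns $G_{a,q}^2$ on $J$ into $G_{q^2,aq}$ on $[1-aq,1]$. This interval is invariant, again because $aq^2\le a+q$. So $n$ is even, and $0$ has least period $n/2$ under $G_{q^2,aq}$. If $D'$ is the corresponding product, induction gives
$$D=qD'>q\Big(\frac1{q^2}+\frac1{aq}\Big)=\frac1q+\frac1a .$$

**Step 2: short intervals lose weight.** For a word $s$, let $I_s$ be the set of $x\in I$ with $G^ix\ge0$ when $s_i=1$ and $G^ix\le0$ when $s_i=0$. Call $s$ *admissible* if $I_s\ne\emptyset$. Each $I_s$ is a closed interval, possibly a point, on which $G^{|s|}$ is affine with slope $\pm1/\omega(s)$. Distinct words of equal length give intervals with disjoint interiors.

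For $x\in I$,
$$\sum_{|s|=N,\ x\in I_s}\omega(s)=\prod_{i<N}\chi(G^ix),$$
where $\chi$ equals $1$, $1+1/\beta$ and $1/\beta$ at negative points, zero and positive points respectively.

Any $H$ consecutive steps that avoid $0$ contribute at most $1/\beta$ to the product. If $0$ is visited more than once, it is periodic, and by Step 1 each full period contributes the fixed factor $(1+1/\beta)/D<1$. So the product tends to $0$ uniformly in $x$. Fix $N$ for which it is at most $\frac12$.

Each $x$ has a neighborhood that meets only those $I_s$ with $|s|=N$ which contain $x$. By compactness there is $d\in(0,|I|]$ such that every interval $J\subset I$ shorter than $d$ satisfies
$$\sum_{|s|=N,\ I_s\cap J\ne\emptyset}\omega(s)\le\tfrac12. \tag{12}$$

**Step 3: most of the weight is typical.** Let $L=jN$. Call a word $v$ of length $iN$ *long* if $|G^{iN}(I_v)|\ge d$. The empty word is long, and every long word has $\omega(v)\le|I_v|/d$.

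Group the admissible words of length $L$ by their longest long prefix $v$, of length $iN$. The next $N$ letters have total weight at most $2^N$. By (12), each later group of $N$ letters has total weight at most $\frac12$. So the words grouped under $v$ weigh at most
$$2^{N+1}\,2^{-(j-i)}\,|I_v|/d. \tag{13}$$
Summing over $v$ and $i$, the admissible words of length $L$ weigh at most $K:=2^{N+2}|I|/d$, which does not depend on $L$.

Call a word $s$ of length $L$ *atypical* if some $x\in I_s$ has an $L$-step empirical measure farther than $\epsilon/2$ from $\mu$. We show that the atypical words have total weight tending to $0$ as $L\to\infty$.

Fix $l$. By (13), words with $j-i>l$ weigh at most $K2^{-l}$. Now suppose $j-i\le l$. Two points $x,x'\in I_v$ satisfy
$$|G^nx-G^nx'|\le|I|\,\beta^{-\lfloor(iN-n)/H\rfloor}\qquad(n\le iN).$$
So their $L$-step empirical measures are within $O((1+l)/L)$ of each other. For large $L$, if $v$ has an atypical extension, all of $I_v$ therefore lies in the set $E_L$ of points whose $L$-step empirical measure is farther than $\epsilon/4$ from $\mu$.

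By (13), these words weigh at most $2^{N+2}|E_L|/d$, which tends to $0$ by Lemma 3.3. Letting $l\to\infty$ proves the claim.

**Step 4: perturbed orbits.** Choose $\lambda\in(0,1)$ with $2K\lambda^\epsilon\le\frac14$. Then choose $L$ so that the atypical words weigh at most $\lambda$.

There is $\gamma>0$ such that every sequence of length $L$ in $I$, with errors at most $\gamma$ and itinerary $s$, stays within $\epsilon/2$ of the orbit of some point of $I_s$. Otherwise, take counterexamples with errors tending to $0$ and a common itinerary $s$. A subsequence converges to a true orbit that starts in $I_s$, a contradiction.

So a block without an exceptional step has an admissible word, and that word is atypical if the block is bad. At most $n_0$ blocks contain an exceptional step, and the possible words of each such block weigh at most $2^L$ in total. Sum over the length of the sequence and over the positions of the exceptional and bad blocks. The total weight is at most
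$$T\,(T+1)^{n_0}\,2^{Ln_0}\,(2K)^{T/L}\,\lambda^{\epsilon T/L-n_0}=O\big(T^{n_0+1}4^{-T/L}\big).$$
This is below $2^{-T/L}$ for large $T$. ∎

### A.3 Proof of Lemma 3.6

**(a)** Take two runs with the same $\rho_0$, both with $\sigma\ge t$ and itinerary $s$. Let $X_i=|w_i-\tilde w_i|$ and $Y_i=|m_i-\tilde m_i|$, so that $Y_0=0$. By (2) and (4), there is a constant $K_1$ such that for $i<t$,
$$X_{i+1}\ge\beta^{s_i}X_i-Y_{i+1},\qquad Y_{i+1}\le Y_i+\frac{K_1}T(X_i+Y_i).$$
Hence $Y_{i+1}\le(K_1e^{K_1}/T)\sum_{l\le i}X_l$.

Put $K_2=K_1e^{K_1}\beta/(1-\beta^{-1/(2H)})$, with $H$ as in A.2. Take $T$ so large that $1-K_2/T\ge\beta^{-1/(2H)}$. We show by induction that
$$X_{i+1}\ge\beta^{s_i}(1-K_2/T)X_i .$$
Any $H$ consecutive letters of $s$ include a $1$. So the earlier cases give $X_l\le\beta\cdot\beta^{-(i-l)/(2H)}X_i$ for $l\le i$. Therefore $Y_{i+1}\le K_2X_i/T$, which completes the induction.

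It follows that $X_0\le(1-K_2/T)^{-T}\omega(s)X_t$. Since $X_t=O(1)$, the possible values of $w_0$ form a set of diameter $O(\omega(s))$.

**(b)** Put $v=\log b$ and $\psi_i(v)=v-\log f_i(e^v)$. Step $i$ of the algorithm is the composition
$$(v,R)\ \mapsto\ (v,R')=\big(v,\,R-f_i(e^v)\big)\ \mapsto\ \Big(\psi_i(v)+\log\frac{R'}{T-i-1},\ R'\Big).$$
The first map is a shear and preserves area. The function $\psi_i$ has slope $1$ on the capped half-line and slope at most $-\beta$ on the free half-line. So on each branch the second map is injective and multiplies area by at least $\beta^{s_i}$. The set of $(v_0,R_0)$ in question thus has area at most $\omega(s)$ times the area of the states reachable at time $t$.

Steepness gives $-O(1)\le\psi_i(v)\le\max\{v,-k'v\}+O(1)$. For $i\le t$ we have $R_t/T\le\rho_i\le MT$, so $|\log\rho_i|=O(\Lambda)$ with $\Lambda=\log T+|\log R_t|$. Hence
$$v_i\ge-O(\Lambda),\qquad v_{i+1}\le\max\{v_i,O(\Lambda)\}+O(\Lambda),$$
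and so $|v_t|=O(T\Lambda)$.

Integrating over $0<R_t\le MT$, the reachable states have area $O(T^2\log T)$. Passing from $R_0$ to $\rho_0$ divides this by $T$. ∎

### A.4 Proof of Theorem 4.2

Fix $\eta$ and $m_*$, and work before $\sigma$. The targets lie in a compact interval $[\rho_-,\rho_+]\subset(0,M)$. Choose $b_-$ and $b_+$ with $f(b_-)<\rho_-$ and $f(b_+)>\rho_+$.

A bid below $b_-$ rises, and no bid is multiplied by less than $\rho_-/M$. So the bids stay above some constant $b_{\min}>0$. A bid above $b_+$ falls, and no bid is multiplied by more than $M/f(b_{\min})$. So the bids are also bounded above.

By (2), the numbers $z_t=y_t+\delta_t=\log(b_t/b_{t+1})$ therefore have bounded partial sums. Summation by parts gives
$$\sum_{t<\sigma}a_tz_t=O(1/T)\qquad\text{whenever } a_t=O(1/T)\text{ and }a_{t+1}-a_t=O(T^{-2}). \tag{14}$$
By (2), $\delta_t\ge y_t/(T-t-1)\ge z_t/(T-t-1)-O(T^{-2})$. So (14) gives $m_\sigma\ge m_0-O(1/T)$.

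The hypotheses on $f$ imply $y_{t+1}=(1-\kappa_t)z_t$ for some $\kappa_t\in[0,k]$. If $z_t\ge0$, then $z_t\le m_{t+1}$, so $y_{t+1}\ge-\beta m_{t+1}$. If $z_t<0$, then $y_{t+1}\ge z_t=y_t-O(1/T)$. Thus $\Delta_t=(-\beta m_t-y_t)^+$ satisfies $\Delta_{t+1}\le\Delta_t+O(1/T)$.

While $\Delta_t>0$, the bid grows by a factor of at least $e^{m_0/2}$ per period, so such runs have bounded length. Apart from $O(1)$ initial periods, we therefore have
$$-\beta m_t-O(1/T)\le y_t\le m_t .$$
Bounding the exponential by its chord on $[-\beta m_t,m_t]$ gives
$$e^{y_t}\le\bar\Phi_k(m_t)+\frac{e^{m_t}-e^{-\beta m_t}}{km_t}\,z_t+O(1/T).$$

Insert this in (3) with $\Phi=\bar\Phi_k$ and the corresponding $\bar\Psi_k$. The initial periods contribute $O(1/T)$, and (14) yields $Q_\sigma\ge Q_0-O(1/T)$. Either $\sigma\ge(1-\eta)T$, or $m_\sigma>m_*$ and
$$\log(1-\sigma/T)\le\bar\Psi_k(m_*)-\bar\Psi_k(m_0)+O(1/T).$$
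Since $\tau>\sigma$, letting $T\to\infty$, then $\eta\to0$ and $m_*\to\infty$, proves the theorem. ∎
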